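# A Randomized Search for a Common Fixed Point of $m$ Nonexpansive Mappings Takes $m(R/\varepsilon)^{2/3}+\sqrt m\,(R/\varepsilon)^2$ Evaluations, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m\ge2$ nonexpansive mappings of an infinite-dimensional real Hilbert space have a common fixed point within distance $R$ of the starting point. For $\varepsilon\le R/10$, we show that the randomized cost of making every residual at most $\varepsilon$ is $m(R/\varepsilon)^{2/3}+\sqrt m\,(R/\varepsilon)^2$ evaluations, up to factors polylogarithmic in $m$ and $R/\varepsilon$. The lower bound holds for all randomized methods, without a span assumption. The upper bound is attained in expectation by a method whose output is always correct. For affine mappings the factor $\sqrt m$ disappears from the upper bound. The results bound how far one can improve hybrid schemes for an equilibrium problem, a general system of variational inequalities and a countable family of nonexpansive mappings.

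## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitz.

Consider a monotone bifunction $F:C\times C\to\mathbb R$ that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Its *equilibrium problem* asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. For $r>0$, the solutions are the fixed points of the resolvent $T_r^F$, which is nonexpansive [2].

Next, let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. The *general system of variational inequalities* of Ceng et al. [3] is equivalent to the fixed-point problem for the nonexpansive mapping
$$G=P_C(I-\lambda A)P_C(I-\mu B).\tag{1.1}$$

Dong, Guo and Su [1] proposed a hybrid scheme for finding a point of the set $\Omega$ of common fixed points of $T_r^F$, $G$ and nonexpansive mappings $T_1,T_2,\dots$ of $C$. Their scheme gives $T_i$ the weight $\beta_{i-1}-\beta_i$. Their estimate (3.35) of $\|x_n-T_ix_n\|^2$ is obtained by dividing by this weight. For any choice of weights, one of the first $m$ mappings therefore loses a factor of at least $m$. We ask how much of this loss is unavoidable.

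We use the following model. The data are nonexpansive mappings $T_1,\dots,T_m:H\to H$ with a common fixed point of norm at most $R$. An *$\varepsilon$-solution* is a point $u$ with
$$\max_{i\le m}\|u-T_iu\|\le\varepsilon.\tag{1.2}$$
In one *evaluation*, a method chooses $i$ and $y$ and receives $T_iy$. Its choices and its output are arbitrary measurable functions of the earlier answers and of a random seed. Put $\kappa=R/\varepsilon$. For infinite-dimensional $H$, let $N(m,\kappa)$ be the least number of evaluations with which some method finds an $\varepsilon$-solution with probability at least $1/2$ for all such data.

For one mapping, Halpern's iteration has residual at most $2R/(N+1)$ after $N$ evaluations [4], and no deterministic method does better [5]. Rates of asymptotic regularity for finite families appear in [6, 7]. The optimal randomized cost of making the residual of an *average* small is studied in [8, 9]; the lower bound in [9] is for linear-span methods.

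For (1.2), the best bound we know of in the literature is the classical $O(m\kappa^2)$. It is obtained by cycling through the mappings and replacing $x$ by $(x+T_ix)/2$ whenever $\|x-T_ix\|>\varepsilon$, which happens at most $4\kappa^2$ times.

The closest earlier work is that of Carmon et al. [10] and Asi et al. [11] on minimizing the maximum of $m$ convex Lipschitz functions. There the randomized complexity is $m\kappa^{2/3}+\kappa^2$ up to logarithms. Those results cover the case in which the $T_i$ are projections. They do not cover (1.2) in general, because the residual of a nonexpansive mapping need not be convex.

We prove that there are absolute constants $c_1,c_2>0$ such that, for $m\ge2$ and $\kappa\ge10$,
$$c_1\Big(m\kappa^{2/3}+\frac{\sqrt m\,\kappa^2}{\log^4\kappa}\Big)\le N(m,\kappa)\le c_2\Big(m(\kappa\log m)^{2/3}+\sqrt m\,\kappa^2\log m\Big).\tag{1.3}$$
So the exponent $2/3$ survives the loss of convexity, but a new factor $\sqrt m$ appears. For affine mappings we obtain the upper bound without this factor. Hence, unlike for one mapping, the worst cases are necessarily nonlinear when $m$ is large and $\kappa$ is a sufficiently large fixed power of $m$. We do not determine the exact logarithmic factors.

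Several ingredients are borrowed:

- Chains with randomly assigned links, and the term $m\kappa^{2/3}$ in the lower bound, follow [10].
- Zero-respecting methods and the hiding of coordinates follow [12, 13].
- The duplication of troublesome mappings adapts Clarkson's reweighting [14].
- Full passes at random times are used in [15].
- Lemma 2.1 is a form of Zarantonello's inequality [16].

## 2. Preliminaries

We often use the identity
$$\|(1-t)x+ty-q\|^2=(1-t)\|x-q\|^2+t\|y-q\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1.** *Let $T$ be nonexpansive, and let $\operatorname{av}$ denote a weighted average over finitely many points $y$. Put $\bar y=\operatorname{av}y$ and $\overline{Ty}=\operatorname{av}Ty$.*

1. *We have $\operatorname{av}(\|y\|^2-\|Ty\|^2)\ge\|\bar y\|^2-\|\overline{Ty}\|^2$.*
2. *If $\Lambda\ge0$ and $\operatorname{av}(\|y-u\|^2-\|Ty-u\|^2)\le\Lambda$, then $\|u-Tu\|\le2\|\overline{Ty}-u\|+\sqrt\Lambda$.*

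*Proof.* A variance is half the mean squared distance between two independent samples. So the variance of $Ty$ is at most that of $y$, which is (1). For (2), expand $\operatorname{av}\|Ty-Tu\|^2\le\operatorname{av}\|y-u\|^2$ around $u$. This gives $\|u-Tu\|^2\le\Lambda+2\|u-Tu\|\,\|\overline{Ty}-u\|$. ∎

**Lemma 2.2.** *For $0<\phi\le\pi/4$ there are nonexpansive mappings $\Phi_0,\Phi_1:\mathbb R^2\to\mathbb R^3$ with the following properties.*

1. *They agree on $\mathbb R\times\{0\}$ and vanish at the origin.*
2. *$\Phi_0(1,\tan\phi)=(1,\tan\phi,0)$ and $\Phi_1(1,1)=(1,1,0)$.*
3. *The third coordinate of $\Phi_0$ is zero. For $0\le p'\le p$, the third coordinate of $\Phi_1(p,p')$ is at least $\sqrt\phi\,\min\{p',(p-p')/\sqrt2\}$.*

*Proof.* For $0\le t\le\pi/4$, put $\xi=\phi+(1-4\phi/\pi)t$ and $\eta=\sqrt\phi\,\min\{t,\pi/4-t\}$. Define two curves on the unit sphere by
$$\Gamma_0(t)=(\cos\phi,\sin\phi,0),\qquad\Gamma_1(t)=(\cos\xi\cos\eta,\ \sin\xi\cos\eta,\ \sin\eta).$$
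The squared speed of $\Gamma_1$ is at most $(1-4\phi/\pi)^2+\phi\le1$. By the law of cosines, the mapping $(\rho\cos t,\rho\sin t)\mapsto\rho\,\Gamma_j(t)$ is nonexpansive on the wedge $\{0\le p'\le p\}$. Let $\Phi_j$ be the projection onto the wedge followed by this mapping.

Properties (1) and (2) are immediate. Property (3) follows from $\sin(\sqrt\phi\,s)\ge\sqrt\phi\,\sin s$ on $[0,\pi/4]$, together with $\rho\sin t=p'$ and $\rho\sin(\pi/4-t)=(p-p')/\sqrt2$. ∎

**Lemma 2.3.** *Let finitely many labels be independent and uniform on $\{1,\dots,m\}$. A deterministic procedure adaptively guesses values of undisclosed labels, learns whether each guess is right, and may have labels of its choice disclosed. A correctly guessed label counts as disclosed. If $g_X$ distinct values are tried for the label $X$, then*
$$\mathbb P(X\text{ is guessed correctly})\le\frac2m\,\mathbb Eg_X.$$

*Proof.* The label vectors compatible with any history form a product set. Thus an undisclosed label is conditionally uniform on the values not yet tried.

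Put $\pi_r=\mathbb P(g_X\ge r)$. The probability that an $r$th value is tried and is right equals $h_r=\pi_r/(m-r+1)$. Since $\pi_{r+1}\le\pi_r-h_r$, the sequence $h_r$ is nonincreasing. Chebyshev's sum inequality gives
$$\mathbb Eg_X=\sum_r(m-r+1)h_r\ge\frac{m+1}2\sum_rh_r.\qquad∎$$

A method on $\mathbb R^D$ is *zero-respecting* if each query, and the output, is supported in the union of the supports of the earlier answers. The next lemma reduces arbitrary methods to these, with arbitrarily small loss and with no regularity condition on the data.

**Lemma 2.4.** *Let $H$ be infinite dimensional, and let $m,D\ge1$, $0<R_0<R$, $0<\varepsilon<\varepsilon_0$ and $\eta>0$. Suppose that a method $\mathcal A$ with $N$ evaluations finds an $\varepsilon$-solution with probability at least $\pi$ for all data on $H$ with norm bound $R$. Then some randomized zero-respecting method with $N$ evaluations finds an $\varepsilon_0$-solution with probability at least $\pi-\eta$ for all data on $\mathbb R^D$ with norm bound $R_0$.*

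*Proof.* Let $T_1,\dots,T_m$ be data on $\mathbb R^D$ with a common fixed point $q_0$, where $\|q_0\|\le R_0$. Put $D'=D+N+1$, and choose $b>0$ with $R_0^2+(N+1)b^2\le R^2$. Define on $\mathbb R^{D'}$
$$S_i(x,s_1,\dots,s_{N+1})=(T_ix,b,s_1,\dots,s_N).$$
These mappings are nonexpansive, ignore $s_{N+1}$, and fix $q=(q_0,b,\dots,b)$.

Choose $\varrho>R$ so large that $\varepsilon':=\varepsilon(1-R^2/\varrho^2)^{-1/2}<\varepsilon_0$. Then choose $\delta\in(0,1)$ so small that
$$(1-\delta)^2+\frac{16\delta^2R^2}{b^2}\le1,\qquad\tau:=\frac{\delta R}{\sqrt{D'}}\le\frac b2,\qquad\varepsilon'+\delta(\varrho+3R)\le\varepsilon_0.\tag{2.2}$$
Let $Z$ replace each coordinate $t$ by $\operatorname{sign}(t)(|t|-\tau)_+$. Then $Z$ is nonexpansive and $\|w-Zw\|\le\delta R$. Let $\chi$ be $0$ on $(-\infty,b/2]$, be $1$ on $[b,\infty)$, and be linear in between. Put
$$e_i=q-(1-\delta)S_iZq,\qquad\widehat S_iw=(1-\delta)S_iZw+\chi(s_{N+1})e_i.$$
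We have $\|e_i\|\le2\delta R$ and $\widehat S_iq=q$. The two summands of $\widehat S_i$ depend on disjoint sets of coordinates. By the Cauchy–Schwarz inequality and (2.2), $\widehat S_i$ is nonexpansive.

Fix $M>D'$ orthonormal vectors in $H$. Let the isometry $U:\mathbb R^{D'}\to H$ send the coordinate vectors to these by a uniformly random injection. Let $P$ be the projection onto the ball of radius $\varrho$ about $0$. For every $U$, the mappings $T_i^U=U\widehat S_iU^*P$ are admissible data for $\mathcal A$.

The new method draws $U$ and runs $\mathcal A$. Call a coordinate *seen* if it was nonzero in an earlier value of some $S_i$. Given a query $(i,y)$, the method forms $w'$ by setting the unseen coordinates of $ZU^*Py$ to zero, and it answers $(1-\delta)US_iw'$. It treats the output of $\mathcal A$ in the same way and returns the first $D$ coordinates of $w'$. This method is zero-respecting.

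Given the seed of $\mathcal A$, the history depends on $U$ only through the images of the seen coordinates. Also, $Py$ has at most $\varrho^2/\tau^2$ coefficients of modulus greater than $\tau$. So the probability that $w'\ne ZU^*Py$ at some query or at the output is at most
$$\frac{(N+1)D'\varrho^2}{\tau^2(M-D')},$$
which is below $\eta$ for large $M$. The coordinate $s_{N+1}$ is never seen. Outside the exceptional event we therefore have $\chi=0$ throughout, and the answers are those of $T_i^U$.

Finally, suppose that this event does not occur and that the output $u$ is an $\varepsilon$-solution for $(T_i^U)$. Write $u=Pu+tPu/\varrho$ with $t\ge0$, and put $r=Pu-T_i^UPu$. Nonexpansiveness gives $\langle r,Pu-Uq\rangle\ge0$, so
$$\varepsilon^2\ge\|r\|^2-2t\|r\|R/\varrho+t^2\ge(1-R^2/\varrho^2)\|r\|^2.$$
Thus $w=U^*Pu$ satisfies $\|w-(1-\delta)S_iZw\|\le\varepsilon'$. Since $\|S_iZw\|\le\varrho+2R$, (2.2) yields $\|Zw-S_iZw\|\le\varepsilon_0$ for every $i$. ∎

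## 3. Main Results

**Theorem 3.1.** *There is an absolute constant $c_1>0$ such that, for $m\ge2$ and $\kappa\ge10$,*
$$N(m,\kappa)\ge c_1\Big(m\kappa^{2/3}+\frac{\sqrt m\,\kappa^2}{\log^4\kappa}\Big).\tag{3.1}$$

The example transmits the value $1$ along a chain of coordinates, and each link takes about $m$ evaluations to find. An approximate solution may lose a little at each link. The mapping $\Phi_1$ prevents these losses from accumulating, and copies of $\Phi_0$ conceal which $T_i$ contains it.

*Proof.* We proceed in five steps.

*Step 1. Construction of the data.* We use an integer $n$ and a family $\mathcal I$ of integer intervals in $[1,n]$, chosen in one of two ways.

- **(a)** The integer $n\ge1$ is arbitrary and $\mathcal I=\emptyset$.
- **(b)** Here $n=2^{J+1}-2$ with $J\ge1$. The interval $[1,n]$ has level $J$. If $[k,l]$ has level $j\ge2$, the two halves of $[k+1,l-1]$ have level $j-1$. The family $\mathcal I$ consists of all these intervals.

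In case (b), intervals of level $1$ have two points. Each integer in $[1,n]$ is an endpoint of exactly one interval and belongs to at most $J$ intervals.

The space $\mathbb R^D$ has three kinds of coordinates:

- *chain* coordinates $p_1,\dots,p_n$;
- *loop* coordinates $\xi_r^{I,i}$, for $I\in\mathcal I$, $i\le m$ and $1\le r\le t_I:=J|I|$;
- *signal* coordinates $s_k$ for $k\le n$, and $s_I$ for $I\in\mathcal I$.

Put $p_0=1$ and $\delta_k=p_{k-1}-p_k$. Choose labels $X_k$ and $Y_I$ independently and uniformly from $\{1,\dots,m\}$. Take $\phi=m^{-1/2}$ in Lemma 2.2.

Define $L_i$ as follows. For all $k$ with $X_k=i$ simultaneously, add $\delta_k/4$ to $p_k$, subtract $\delta_k/4$ from $p_{k-1}$ if $k>1$, and set $s_k=\delta_k/2$. Set the other signals to zero and leave everything else unchanged. The linear part $\Delta$ of $p\mapsto(\delta_k)_{X_k=i}$ has norm at most $2$. Hence
$$\|p-\tfrac14\Delta^*\Delta p\|^2+\tfrac14\|\Delta p\|^2\le\|p\|^2,$$
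and $L_i$ is nonexpansive.

Define $M_i$ as follows. For $I=[k,l]$, write $t=t_I$ and $\xi_r=\xi_r^{I,i}$, except that $\xi_t$ denotes the chain coordinate $p_l$ when $Y_I=i$. Make the simultaneous replacements
$$(p_k,\xi_1,s_I)\leftarrow\Phi(p_k,\xi_t),\qquad\xi_{r+1}\leftarrow\xi_r\quad(1\le r<t),\tag{3.2}$$
where $\Phi=\Phi_1$ if $Y_I=i$, and $\Phi=\Phi_0$ otherwise. Set every $s_k$ to zero and leave everything else unchanged. Different intervals involve disjoint coordinates, so $M_i$ is nonexpansive.

Put $T_i=(L_i+M_i)/2$. To obtain a common fixed point, give the value $1$ to the chain and to the loops with $i=Y_I$, the value $\tan\phi$ to the other loops, and $0$ to the signals. We have $m\tan^2\phi<2$ and $\sum_It_I\le J^2n$. So this point has norm at most
$$R_0=\sqrt n\ \text{ in case (a)},\qquad R_0=2J\sqrt n\ \text{ in case (b)}.\tag{3.3}$$

*Step 2. Every $\varepsilon_0$-solution has $p_n>0$, where*
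$$\varepsilon_0=\frac1{9n}\ \text{ in case (a)},\qquad\varepsilon_0=\frac1{40Jm^{1/4}}\ \text{ in case (b)}.\tag{3.4}$$

Each signal is set to zero by all but one of the $T_i$. Since $m\ge2$, the value written by the remaining mapping has modulus at most $2\varepsilon_0$. Thus $|\delta_k|\le8\varepsilon_0$, which settles case (a).

In case (b), put $c=1/(5J)$, so that $8\varepsilon_0=c\sqrt\phi$. Then $|\delta_k|\le c$. For $[k,l]\in\mathcal I$, the third coordinate of $\Phi_1(p_k,p_l)$ is at most $c\sqrt\phi/2$. By Lemma 2.2,
$$0\le p_l\le p_k\quad\Longrightarrow\quad\min\{p_l,\ p_k-p_l\}\le c.\tag{3.5}$$

We claim that $p_l\ge p_k-c$ whenever $[k,l]$ has level $j$ and $p_k\ge4jc$. This is clear for $j=1$. For $j\ge2$, the passage from $k$ to $l$ crosses three links and two intervals of level $j-1$. By induction each costs at most $c$, because both intervals start at a value of at least $p_k-3c\ge4(j-1)c$. Hence $p_l\ge p_k-5c>c$, and (3.5) proves the claim.

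Since $p_1\ge1-c\ge4Jc$, we obtain $p_n\ge1-2c>0$.

*Step 3. The information gained from one evaluation.* Consider a deterministic zero-respecting method. We maintain an integer $f$, initially $0$. Call $I=[k,l]$ *waiting* if $f<k$, *open* if $k\le f<l$, and *closed* if $l\le f$. Let $n_{I,i}$ count the evaluations of $T_i$ made while $I$ is open.

Regard an evaluation of $T_i$ as making these guesses:

- the guess $X_{f+1}=i$, if $f<n$;
- the guess $Y_I=i$, for each open $I$ whose counter $n_{I,i}$ reaches $t_I$ with this evaluation.

A correct guess of the first kind raises $f$ by one. A correct guess for $[k,l]$ raises it to $l$. If several guesses are correct, take the largest result. Then disclose $X_k$ for $k\le f$, and $Y_I$ for closed $I$.

We show by induction that the outcomes and disclosures determine all the answers. We also show that the answers vanish on $p_k$ for $k>f$, and on $\xi_r^{I,i}$ whenever $I$ is not closed and $r>n_{I,i}$. By the induction hypothesis, the next query vanishes on these coordinates.

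Since $\delta_k=0$ for $k>f+1$, the value of $L_i$ depends only on disclosed labels and on whether $X_{f+1}=i$. It can be nonzero on $p_{f+1}$ only if that guess is right.

For $M_i$, a waiting interval contributes zero and a closed interval has a disclosed label. So let $I=[k,l]$ be open, in which case $p_l=0$ in the query. The shift in (3.2) advances the support in the loop by at most one place. There are two cases.

- The counter is below $t_I-1$ before the evaluation. Then $\xi_{t-1}=\xi_t=0$, whatever $Y_I$ is. By Lemma 2.2(1), the value does not depend on $Y_I$, and it vanishes on $p_l$.
- The counter is at least $t_I-1$. Then the guess $Y_I=i$ is made now or has already failed. Its outcome determines the value, which can be nonzero on $p_l$ only if the guess is right.

This completes the induction.

*Step 4. With $N\le mn/16$ evaluations, the success probability is at most $1/4$.* There are at most $N$ guesses of the labels $X_k$. Each evaluation increases at most $J$ counters, so
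$$\sum_IJ|I|\,g_{Y_I}\le JN.$$
A correct guess of $Y_I$ increases $f$ by at most $|I|$. By Step 3 and Lemma 2.3, the final value of $f$ satisfies
$$\mathbb Ef\le\frac2m\,\mathbb E\Big(\sum_kg_{X_k}+\sum_I|I|\,g_{Y_I}\Big)\le\frac{4N}m\le\frac n4.\tag{3.6}$$
Unless $f=n$, the output has $p_n=0$ and is not an $\varepsilon_0$-solution. This proves the assertion, with the probability taken over the labels. Averaging over the seed extends it to randomized zero-respecting methods.

*Step 5. Choice of parameters.* Lemma 2.4, with $\pi=1/2$ and $\eta=1/8$, now gives
$$N(m,\kappa)>mn/16\qquad\text{whenever }\kappa>R_0/\varepsilon_0.\tag{3.7}$$

In case (a) the condition reads $\kappa>9n^{3/2}$. The largest admissible $n$ gives the first term of (3.1).

In case (b) it reads $\kappa>80J^2m^{1/4}\sqrt n$. If $J=1$ is admissible, take the largest admissible $J$. Then $J=O(\log\kappa)$, and increasing $J$ by one multiplies the right side by at most $4\sqrt3$. So $mn$ is at least a constant times $\sqrt m\,\kappa^2/\log^4\kappa$. If $J=1$ is not admissible, then $\sqrt m\,\kappa^2\le12800\,m$, and the first term suffices. ∎

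**Theorem 3.2.** *Let $H$ be any real Hilbert space, and let $m\ge2$ and $\kappa\ge1$. There is a randomized method that stops almost surely, returns only $\varepsilon$-solutions, and uses an expected number of evaluations*
$$O\big(m(\kappa\log m)^{2/3}+\sqrt m\,\kappa^2\log m\big).\tag{3.8}$$
*If the mappings are known to be affine, another choice of parameters gives*
$$O\big(m(\kappa\log m)^{2/3}+\kappa^2\log m\big).\tag{3.9}$$

*Proof.* We again use five steps.

*Step 1. The method.* Fix an integer $1\le K\le m$ and parameters
$$\theta=K^{-1/2},\qquad m^{-1/2}\le h\le\theta,\qquad\gamma=\frac1{mh^2}\le1.$$
The method runs in *epochs*, each with a center $x$ and a common radius $d$. The first center is $0$. We describe one epoch, translated and scaled so that $x=0$ and $d=1$.

The epoch starts with $z=0$ and one active *copy* of each mapping, of generation $0$. A copy $\sigma$ of $T_i$ stores $v_\sigma\in H$ and $a_\sigma\in\mathbb R$, both zero at its creation. At a point $w$, one evaluation gives
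$$y_\sigma=w+\gamma v_\sigma,\qquad g_\sigma=\frac{y_\sigma-T_iy_\sigma}{1+\gamma},\qquad b_\sigma=\frac{\|y_\sigma\|^2-\|T_iy_\sigma\|^2}{1+\gamma}.\tag{3.10}$$
The epoch consists of *rounds* of the following form.

**(I) Check.** Set $w=z$. For $i=1,\dots,m$ in turn, replace $w$ by $(w+T_iw)/2$ as long as $\|w-T_iw\|>h$, and then record $w_i=w$. After each replacement, apply two tests in order:

- If $\|w-z\|>\theta$, move $z$ a distance $\theta/2$ toward $w$ and end the round.
- If $m$ replacements have been made in this round, set $z=w$ and end the round.

In either case we call the check *interrupted*.

**(II) Walk.** Reset $w=z$. Repeatedly draw uniformly from the active copies together with one extra symbol.

- If a copy $\sigma$ is drawn, replace $w$ by $w-g_\sigma$, without changing any stored value. Stop if $\|w-z\|>\theta$.
- If the extra symbol is drawn, make a *scan* at $w$: replace $(v_\sigma,a_\sigma)$ by $(v_\sigma-g_\sigma,\ a_\sigma+b_\sigma)$ for every active copy. Then stop.

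After stopping, replace $z$ by $(z+w)/2$.

**(III) Test.** After a scan, *reject* each active copy with $\|v_\sigma\|>h$ or $a_\sigma>60h$. A rejected copy becomes inactive and keeps its stored values.

After a round, the epoch *succeeds* if $K$ scans have been made. The method then returns the mean $u$ of the $K$ scan points. Otherwise the epoch *fails* if any of the following holds:

- $K$ rounds have had no scan;
- $\|z\|>1$;
- more than $m$ copies have been rejected.

If the epoch continues, each newly rejected copy is replaced by two new copies of the same mapping, of the next generation. When the epoch ends, put $x^+=z/2$. After a failure, $x^+$ is the next center.

An epoch creates at most $3m$ copies. At most $2m$ are active at a time, and at most $m+1$ of these belong to one mapping. A check and a scan each cost at most $2m$ evaluations, and the rest of a walk costs at most $2m$ in expectation. There are at most $2K$ rounds, so the expected cost of an epoch is at most $12mK$.

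All scan points and all $w_i$ have norm at most $2$. All $y_\sigma$ have norm at most $3$.

*Step 2. Accuracy after a success.* Put $\ell=1+\log_2(m+1)$ and $\tau=\ell/K$, and fix $i$. Give a copy of generation $j$ the weight $2^{-j}$. At each scan, the active copies of $T_i$ have total weight $1$.

All copies of $T_i$ form a full binary tree with at most $m+1$ leaves. Their total weight equals $1$ plus the binary entropy of the leaf weights, and so it is at most $\ell$.

For each scan and each copy $\sigma$ of $T_i$ active in it, select the point $y_\sigma$ if $\sigma$ passes the test. If it is rejected, select the point $w_i$ of that round. Give the selected point the weight of $\sigma$ divided by $K$. This defines a weighted average $\operatorname{av}$.

Consider the points selected for one copy. At most one of them is a point $w_i$. By the last test that the copy passed, if any,
$$\Big\|\sum(y-T_iy)\Big\|\le2h+h,\qquad\sum\big(\|y\|^2-\|T_iy\|^2\big)\le120h+4h.$$
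Moreover, $y_\sigma$ is within $\gamma h$ of its scan point, and $w_i$ is within $2\theta$ of it. Since $\|u\|\le2$, we obtain
$$\|\bar y-u\|\le\gamma h+2\theta\tau,\qquad\|\bar y-\overline{T_iy}\|\le3h\tau,\qquad\operatorname{av}\big(\|y-u\|^2-\|T_iy-u\|^2\big)\le136h\tau.$$
Lemma 2.1(2) yields
$$\|u-T_iu\|\le2\gamma h+10\theta\tau+12\sqrt{h\tau}.\tag{3.11}$$
If $T_i$ is affine, then $\overline{T_iy}=T_i\bar y$, and we have instead
$$\|u-T_iu\|\le2\gamma h+7\theta\tau.\tag{3.12}$$

*Step 3. Two energy estimates.* For any $q\in H$, put
$$V=\gamma\sum_\sigma\|v_\sigma\|^2,\qquad\mathcal E(q)=V+\sum_\sigma\big(a_\sigma+2\langle v_\sigma,q\rangle\big),$$
where the sums include inactive copies.

We have $b_\sigma=2\langle g_\sigma,y_\sigma\rangle-(1+\gamma)\|g_\sigma\|^2$. Hence the update of $\sigma$ in a scan changes $\mathcal E(q)$ by
$$2\langle g_\sigma,w-q\rangle-\|g_\sigma\|^2=\|w-q\|^2-\|w-g_\sigma-q\|^2.$$
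A scan is exactly as likely as the draw of any one copy. So $\|w-q\|^2+\mathcal E(q)$ is a martingale during a walk. Its increments are bounded and the walk has finite expected length.

Let $w$ be the end point of the walk and $z'=(z+w)/2$. Optional stopping and (2.1) give, conditionally on the past,
$$\mathbb E\Big[\|z'-q\|^2+\tfrac12\mathcal E_{\rm new}(q)+\tfrac14\|w-z\|^2\Big]=\|z-q\|^2+\tfrac12\mathcal E_{\rm old}(q).\tag{3.13}$$

First let $q$ be a common fixed point. Then $a_\sigma+2\langle v_\sigma,q\rangle$ is a sum of the nonnegative terms $(\|y_\sigma-q\|^2-\|T_iy_\sigma-q\|^2)/(1+\gamma)$. Thus $\mathcal E(q)\ge V$.

Each replacement in a check decreases $\|w-q\|^2$ by at least $h^2/4$. By (2.1) and $mh^2\ge1$, an interrupted check of either kind decreases $\|z-q\|^2$ by at least $\theta^2/4$. A walk without a scan ends with $\|w-z\|>\theta$. Let $W$ be the number of rounds without a scan. At the end of the epoch,
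$$\mathbb E\Big[\|z-q\|^2+\frac V2+\frac W{4K}\Big]\le\|q\|^2.\tag{3.14}$$

Now take $q=0$ in (3.13). There are at most $K$ interrupted checks, and each increases $\|z\|^2$ by at most $3\theta$. Hence, at the end of the epoch,
$$\mathbb E\sum_\sigma a_\sigma\le6K\theta\le6mh.\tag{3.15}$$

*Step 4. The probability of failure.* Apply Lemma 2.1(1) to all the points $y_\sigma$ used in the scans of one copy. Since $\|y_\sigma\|\le3$ and $h\le1$, this gives
$$a_\sigma\ge-6\|v_\sigma\|-2\|v_\sigma\|^2\ge-3h-5\|v_\sigma\|^2/h.$$
We have $\sum_\sigma\|v_\sigma\|^2=mh^2V$, and there are at most $3m$ copies. So (3.15) implies
$$\mathbb E\sum_\sigma(a_\sigma)_+\le mh\,(15+5\,\mathbb EV).$$

The expected number of copies with $a_\sigma>60h$ is therefore at most $m(1/4+\mathbb EV/12)$. The number with $\|v_\sigma\|>h$ is at most $mV$. By Markov's inequality,
$$\mathbb P(\text{failure})\le\frac14+\frac{13}{12}\,\mathbb EV+\frac{\mathbb EW}K+\mathbb E\|z\|^2.$$

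On the other hand, for a common fixed point $q$, (2.1) and (3.14) give
$$\|q\|^2-\mathbb E\|x^+-q\|^2\ge\frac{\mathbb EV}4+\frac{\mathbb EW}{8K}+\frac{\mathbb E\|z\|^2}4.$$
In the original coordinates, and conditionally on the earlier epochs, we conclude that
$$\frac34\le\mathbb P(\text{success})+\frac8{d^2}\Big(\|x-q\|^2-\mathbb E\|x^+-q\|^2\Big).\tag{3.16}$$

Take $\|q\|\le R$ and sum (3.16) over the epochs that are run. At most one of them succeeds, and the distances telescope. So the expected number of epochs is at most $\frac43(1+8R^2/d^2)$.

*Step 5. Choice of parameters.* In the general case take $h=m^{-1/2}$ and $K_0=\lfloor\ell^{1/2}m^{1/4}\rfloor$. In the affine case take $h=\theta$ and $K_0=\lfloor(\ell m)^{1/2}\rfloor$. Since $\ell\le m+1$, we have $1\le K_0\le m$. Put
$$K=\min\big\{\lceil(\ell\kappa)^{2/3}\rceil,\ K_0\big\},\qquad d=\frac{\varepsilon K^{3/2}}{24\ell}.$$
Because $K\le K_0$, the right side of (3.11), respectively (3.12), is at most $24\ell K^{-3/2}$. After rescaling, the output is an $\varepsilon$-solution. The expected cost is at most
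$$16mK\Big(1+\frac{8R^2}{d^2}\Big)=O\Big(m(\ell\kappa)^{2/3}+\frac{m\ell^2\kappa^2}{K_0^2}\Big),$$
which gives (3.8) and (3.9). ∎

Stopping this method after twice the bound on its expected cost gives the upper bound in (1.3).

**Corollary 3.3.** *Let $C$, $T_r^F$, $G$, $\{T_i\}_{i\ge1}$ and $\Omega\ne\emptyset$ be as in Section 1. Let $\operatorname{dist}(x_0,\Omega)\le R$, $m\ge2$ and $\kappa=R/\varepsilon\ge10$. Count each value of $T_i$, $T_r^F$, $A$, $B$ or $P_C$ as one evaluation. Then a point $x\in C$ with*
$$\max\big\{\|x-T_r^Fx\|,\ \|x-Gx\|,\ \|x-T_1x\|,\dots,\|x-T_mx\|\big\}\le\varepsilon\tag{3.17}$$
*can be found at the expected cost (3.8). If $H$ is infinite dimensional, every method that achieves (3.17) with probability at least $1/2$ for all such data needs, in the worst case, at least the number of evaluations in (3.1).*

*Proof.* Translate $x_0$ to the origin. Apply Theorem 3.2 to the $m+2$ mappings $SP_C$, where $S$ runs through the mappings in (3.17). If $u$ is the output, take $x=P_Cu$. Since $Sx\in C$, we have $\|x-Sx\|\le\|u-SP_Cu\|\le\varepsilon$.

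For the lower bound, take $C=H$, $F=0$, $A=B=0$ and $T_i=I$ for $i>m$, and apply Theorem 3.1. ∎

Thus the loss in the squared residual can be reduced from $m$ to about $\sqrt m$, measured per evaluation, once $\kappa\ge m^{3/8}$. No choice of weights or of random controls reduces it further, apart from logarithms.

*Remark 3.4.* The term $m\kappa^{2/3}$ cannot be attained deterministically. This follows from an argument in the style of [12].

Given sets $Q_1,\dots,Q_n\subset\{1,\dots,m\}$, let $T_i$ be the projection of $\mathbb R^n$ onto $\{p:\delta_k=0\text{ whenever }i\in Q_k\}$. There are finitely many such families. Let $\kappa>3n$ and take $\eta$ small in Lemma 2.4. After fixing a suitable seed, any deterministic method yields a deterministic zero-respecting one that finds an $\varepsilon_0$-solution for all these families, where $\varepsilon_0=1/(3\sqrt n)$.

Split its evaluations into batches of size $\lfloor m/2\rfloor$, and let $Q_k$ be the set of indices not used in batch $k$. By induction, the answers in batch $k$ depend only on $Q_1,\dots,Q_{k-1}$ and vanish on $p_k,\dots,p_n$. If at most $n$ batches were used, the output would have $p_n=0$, and
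$$1\le n\sum_k\delta_k^2\le\frac{2n}m\sum_i4\|p-T_ip\|^2\le8n\varepsilon_0^2<1.$$
So deterministic methods need at least a constant times $m\kappa$ evaluations.
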